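# Gradient Flow Changes the Combinatorial Structure of a ReLU Network Polynomially Many Times

Claude

*Autonomous unpublished manuscript*

## Abstract

Masden conjectured that the canonical polyhedral complex of a ReLU network changes only finitely often along a training path, and proposed tracking it through training. We bound the number of changes. For a fixed architecture of any depth, trained by gradient flow on $M$ samples with square or hinge loss, this number is polynomial in $M$. The bound holds over infinite time, for all data and all initializations, and some dependence on $M$ is necessary. It follows from a Bézout-type theorem for gradient dynamics: in fixed dimension, a gradient curve of a semialgebraic function enters a semialgebraic set a number of times polynomial in the number and degrees of the defining polynomials, whatever their coefficients.

## 1 Introduction

A ReLU network divides its input space into the cells of its canonical polyhedral complex [2]. Masden [1] showed that sign sequences encode the face poset of this complex, and used them to compute the topology of decision boundaries at initialization. That paper ends with a conjecture about training: the face structure should change at only finitely many points of a general training path, so that one could follow it as the network learns.

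Following the complex requires a count of its changes, and geometry alone does not supply one. Parameter space has finitely many combinatorial chambers, but a training path is usually transcendental and can revisit a chamber. It can also slide along the singularities of the loss, or escape to infinity. Recent non-oscillation theorems [4, 5] show that a gradient trajectory meets a tame set in finitely many pieces. We address how many pieces there can be.

Our contributions are as follows.

- We prove that a gradient curve of a continuous semialgebraic function on a subset of $\mathbb R^n$ meets a semialgebraic set in at most $K^{a(n)}$ time intervals, where $K$ bounds the number and degrees of the polynomials involved (Theorem 5). To our knowledge this is new even for the gradient of a single polynomial.
- We deduce that, for a fixed architecture, the sign sequences, the topology of the decision boundary and the activation patterns of the data change at most $M^a$ times during gradient flow (Theorem 2). No genericity is assumed.
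- We show that three hidden units already allow about $M/2$ changes (Theorem 3).

## 2 Related work

The canonical polyhedral complex was introduced in [2], and its cubical dual in [1]. Analyses of ReLU gradient flow such as [6] exclude infinitely many activation switches through assumptions on the data.

The finiteness conjecture for analytic gradients, due to Kurdyka and Moussu, is stated in the paper [3] that proves Thom's gradient conjecture. The closest works to ours are [4], which presents a proof for analytic potentials, and [5], which treats definable potentials. The latter also reports a non-oscillation result for Clarke trajectories in polynomially bounded o-minimal structures. We therefore do not claim finiteness as new. Our contribution is the polynomial bound, and its proof does not use these results.

Quantitative bounds are known in other settings. Khovanskii's theory [7] requires a Pfaffian structure. For general polynomial vector fields there are polynomial bounds on the order of contact at one point [8]. There are also zero counts on compact arcs [9, 10], which must depend on the arc or the coefficients, as a fast rotation shows. Steepest descent on two-dimensional piecewise linear terrains is studied in [11].

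We use several earlier ideas. Control functions come from Łojasiewicz and [3]. Measuring levels along a semialgebraic section comes from the length estimates of [12, 13], and Lemma 7 is a multiparameter version of that device. The stratified view of subgradients is from [14]. Lemma 6 is an elementary relative of the Bernstein inequalities in [15].

## 3 Sign sequences along a training path

All proofs are in the Appendix.

### 3.1 Preliminaries

Fix a fully connected architecture $(n_0,\dots,n_m,1)$, and let $F_\theta$ be the network with parameters $\theta$. Following [1], the *sign sequence* of an input lists the signs, in $\{-1,0,1\}$, of all pre-activations and of the output. The inputs with a given sign sequence form the relative interior of a cell of $\mathcal C(F_\theta)$. The *combinatorial type* of $\theta$ is the set of sign sequences that occur, together with the dimensions and face relations of their cells. For generic, supertransversal networks this is the information in Masden's sign sequence complex.

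Given $M$ samples and $\lambda\ge0$, let $\mathcal L(\theta)$ be $\lambda|\theta|^2$ plus either
$$\tfrac12\sum_i(F_\theta(x_i)-y_i)^2\qquad\text{or}\qquad\sum_i\operatorname{ReLU}(1-y_iF_\theta(x_i)).$$

**Definition 1.** Let $\partial\mathcal L(\theta)$ be the convex hull of the vectors produced by backpropagation when each ReLU evaluated at zero is given any slope in $[0,1]$. A *training path* is a locally absolutely continuous curve with $\dot\theta\in-\partial\mathcal L(\theta)$ almost everywhere.

Every Clarke subgradient trajectory is a training path. We assume neither uniqueness nor boundedness.

### 3.2 The number of changes

**Theorem 2.** *For each architecture there is an exponent $a$ with the following property. For any $M\ge2$ samples, any $\lambda\ge0$ and any training path, the time domain splits into at most $M^a$ intervals, possibly single points, on each of which:*

1. *the combinatorial type and the homeomorphism type of $(\mathbb R^{n_0},F_\theta^{-1}(0))$ are constant;*
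2. *the sign sequence of every sample is constant;*
3. *every parameter is monotone, and is real analytic in the interior of the interval.*

The number of combinatorial types does not depend on $M$, but the number of changes does.

**Theorem 3.** *For the architecture $(2,3,1)$ with square loss and $\lambda=0$, and for every $m$, there are $2m+1$ samples and an initialization such that every training path on $[0,\infty)$ starting there changes combinatorial type at least $m$ times.*

## 4 A Bézout bound for gradient curves

### 4.1 The bound

A semialgebraic set has *complexity at most $K$* if it is a Boolean combination of sign conditions on at most $K$ polynomials of degree at most $K$. The complexity of a function is that of its graph.

**Definition 4.** Let $f$ be a continuous semialgebraic function on $\mathcal D\subset\mathbb R^n$. Fix a finite partition of $\mathcal D$ into semialgebraic $C^1$ manifolds, called *strata*, on each of which $f$ is $C^1$. A *gradient curve* is a locally absolutely continuous curve $u$ in $\mathcal D$ such that, for almost every $t$,
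$$\dot u(t)=-\kappa(t)\,\nabla(f|_\Sigma)(u(t)),\qquad\kappa(t)\ge0,$$
where $\Sigma$ is the stratum containing $u(t)$.

**Theorem 5.** *There is an exponent $a(n)$ with the following property. Let $K\ge2$, and suppose there are at most $K$ strata. Suppose that $f$, the strata and a set $A\subset\mathbb R^n$ have complexity at most $K$. Then for every gradient curve $u$, the set $u^{-1}(A)$ has at most $K^{a(n)}$ connected components.*

Polynomial growth is the correct order, and $a(n)\ge n$. Indeed, for rationally independent $\lambda_i$, the curve $(e^{-\lambda_1t},\dots,e^{-\lambda_nt})$ is a gradient curve of a quadratic form and lies in no algebraic hypersurface. A hypersurface of degree at most $K$ passes through any $\binom{K+n}{n}-1$ of its points.

### 4.2 Where the polynomial bound comes from

We bound the variation along $u$ of functions that are singular on a $k$-dimensional set, by induction on $k$. Near that set, the inductive hypothesis controls motion parallel to it. Motion in the normal directions has polynomially many characteristic scales, which themselves move with the base point.

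Passing from each scale to the next would multiply the estimates and give an exponential bound. Lemma 13 treats all scales at once. Whenever the curve leaves a given scale and returns, it has descended past a level associated with the largest scale it visited. All these levels can be compared at the original scale, where they are totally ordered. Their number is a sum over scales, and it bounds the number of returns.

## 5 Conclusion and further directions

For a fixed architecture, the combinatorial history of gradient flow has length polynomial in the sample size. Polynomially many snapshots therefore contain every complex and every decision boundary topology that occurs during training.

Our exponent is large and depends on the whole architecture, and we do not give an algorithm for locating the times of change. The proof does not cover cross-entropy, which is not semialgebraic, or methods with momentum or discrete steps. Finding the true exponent, even for one hidden layer, is a natural next problem.

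## Appendix A. Mathematical Background and Proofs

### A.1 Mathematical Background

**Conventions.** Fix $n$ and $K\ge2$. The symbol $O(1)$ denotes a number depending only on $n$. The letter $C$ denotes a quantity $K^{O(1)}\ge1$, which may change at each occurrence. *Bounded* means bounded by $C$.

A set or map is *tame* if it is semialgebraic in $O(1)$ variables with complexity at most $C$. A *list* consists of at most $C$ tame functions, and norms of lists are maximum norms. A *thin* set is a closed tame set with empty interior. For closed $Y$, put $\ell_Y=\min(1,\operatorname{dist}(\cdot,Y))$, with $\ell_\emptyset=1$.

In a fixed number of variables, cylindrical algebraic decomposition has size and degrees polynomial in those of its input [16, Chapters 5 and 11]. Hence $O(1)$ rounds of the following operations preserve tameness:

- first-order definitions, semialgebraic choice and taking connected components;
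- Boolean combinations of $C$ sets, and maxima of lists;
- partitioning into $C$ analytic manifolds on which given maps are analytic, with constant sign and rank.

Real coefficients never affect these bounds. The sum of a list need not be tame, and we never assume that it is.

**Calculus along curves.** Let $u$ be absolutely continuous on a compact interval. At almost every time when $u$ lies in a given submanifold, $\dot u$ is tangent to it. Thus a gradient curve remains one, with the same $\kappa$, when the strata are refined. Also, for a semialgebraic function $\varphi$ on a set $E$, the derivative $\dot\varphi=d\varphi(\dot u)$ is defined almost everywhere on $u^{-1}(E)$. Integrals below are with respect to time.

If $\varphi\circ u$ is continuous on $[s,s']$, it is generalized absolutely continuous. Therefore $\dot\varphi\le h$, with $h$ integrable, implies $\varphi(u(s'))-\varphi(u(s))\le\int h$ [17, Chapter VII, §6].

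We often use the following consequence, which we call *cutting*. If $q$ is semialgebraic and continuous along $u$, the times with $q\le1$ are covered by at most $1+\int_{1<q<2}|\dot q|$ disjoint compact intervals on which $q\le2$.

### A.2 New Definitions and Proofs

We begin with three facts about tame functions.

**Lemma 6.** *(a) If $a>0$ is a tame $C^1$ function on an interval $I$ and $|a'/a|\ge A$ on $I$, then $A|I|\le C$.*

*(b) For every list on $\mathbb R^k$ there is a thin set $Y$ such that, on each component of its complement, every member $a$ is $C^3$, has constant sign and satisfies $|\nabla a|\le C|a|/\ell_Y$.*

In the situation of (b), we say that $Y$ *controls* the list.

*Proof.* (a) Rescale so that $|I|=1$. There is a nontrivial relation $\sum_jp_j(x)a(x)^j=0$ of degree at most $C$. By avoiding the complex roots of the nonzero $p_j$, we find a subinterval of length $1/C$ on which each of these $|p_j|$ varies by a factor of at most $2$. At every point, the largest term of the relation is within a factor $C$ of another term. So on this subinterval $\log a$ stays within $C$ of one of $C$ fixed numbers. Its range there has length at most $C$ and at least $A/C$.

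(b) Choose $Y$ so that $a$, $\partial_ia$ and $\partial_i(\partial_ia/a)$ are smooth with locally constant signs off $Y$, ignoring components where $a=0$. Then $|\partial_ia/a|$ is monotone on the $i$th coordinate segment of radius $\ell_Y$ about any point. Apply (a) on the half where it is larger. ∎

**Lemma 7 (Lifting).** *Let $\pi:E\to\mathbb R^p$ be tame. Let $V$ be a map on $E$ with $O(1)$ components, each a bounded tame function or the logarithm of a positive tame function. There are a partition of $E$ into $C$ tame manifolds, refining any given such partition, a thin set $Z\subset\mathbb R^p$, and tame sections $x_1,\dots,x_p$ of $\pi$ over $\pi(E)$, with the following property. If $x\in E$, $\pi(x)\notin Z$ and $\xi\in\mathbb R^p$, then some $v$ tangent at $x$ to its manifold satisfies*
$$d\pi(v)=\xi,\qquad|dV(v)|\le C\max_j|D(V\circ x_j)\xi|.$$

*Proof.* Make $V$ and $\pi$ smooth on each manifold, with $\pi$ of constant rank. Put the closures of the images of rank less than $p$ into $Z$. Define the tame family of seminorms
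$$N_x(\xi)=\min\{|dV(v)|:d\pi(v)=\xi\}.$$
Any tame section $x(\beta)$ satisfies $N_{x(\beta)}(\xi)\le|D(V\circ x)\xi|$ off a thin set.

Suppose that $\sup_{\pi(x)=\beta}\|N_x\|=\infty$ for all $\beta$ in a cube. For any $A$, choose a section with $\|N_{x(\beta)}\|\ge A$. Its complexity is independent of $A$. By Lemma 6(a), or by boundedness, the set where $|\partial_i(V\circ x)|\ge A/C$ meets each line in direction $i$ in length at most $C/A$. For large $A$ these sets cannot cover almost all of the cube. So the supremum is finite off a thin set.

For such $\beta$, consider all covectors dominated by some $N_x$ with $\pi(x)=\beta$. Choose among them a basis of their span whose volume is at least half the supremum. By Cramer's rule, each of these covectors is a combination of the basis with coefficients at most $2$ in absolute value. Let the $x_j(\beta)$ be points whose seminorms dominate the basis covectors. Then $N_x\le2\sum_jN_{x_j(\beta)}$, which proves the lemma. ∎

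**Lemma 8 (Gaps).** *Let $\mathcal A$ be a list and $\chi$ a bounded list of functions of $(b,r)\in\mathbb R^k\times(0,1)$. Let $Z$ be thin and $0<\varepsilon<1$. There are a thin $Y\subset\mathbb R^k$, a bounded list $\psi(b)$, an exponent $\gamma=1/C$, and tame radii $1=\rho_0>\dots>\rho_J=\varepsilon$ over each component of $\mathbb R^k\setminus Y$, with $J\le C$, such that $Y$ controls $\psi$ and the $\rho_j$ and the following holds.*

*Where $r\le\ell_Y(b)/C$ and $4\rho_{j+1}\le r\le\rho_j/4$, we have $(b,r)\notin Z$ and*
$$r|\nabla a|\le C|a|\quad(a\in\mathcal A),\qquad|d\chi|\le C(|d\psi|+|dR_+|+|dR_-|).$$
*Here $R_+=(r/\rho_j)^\gamma$ and $R_-=(\rho_{j+1}/r)^\gamma$, and the last inequality holds on each vector. The sign of each $a$ depends only on $j$ and the component.*

*Proof.* For each member of $\chi$, take a cylindrical decomposition such that on every open cell the member is either independent of $r$, or has $\partial_r\chi\ne0$ and $|r\partial_r\chi|$ monotone in $r$. In the second case, split the cell at the radius $\rho'(b)$ where $\chi$ equals the mean of its two end values. Let $U$ be the distance from $\chi$ to the nearer end value.

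Apply Lemma 6(a) to $r$ as a function of $\chi$, whose logarithmic derivative is monotone. This gives $|r\partial_rU|\ge\gamma U$, where we may take $1/\gamma\le C$ to be an integer. Integrating gives $U\le C(r/\rho')^\gamma$ below $\rho'$, and $U\le C(\rho'/r)^\gamma$ above it.

Add the functions $U$ to $\mathcal A$. Enlarge $Z$ so that it controls $\mathcal A$ and contains all cell boundaries and $\{r=\varepsilon\}$. Off a thin $Y$, the part of $Z$ with $\varepsilon\le r\le1$ consists of graphs $\rho_j(b)$. Make $Y$ control them. The points in the statement are then at distance at least $r/2$ from $Z$. This proves the claims about $\mathcal A$, and also gives
$$|\partial_r\chi|\le CU/r\le C(|\partial_rR_+|+|\partial_rR_-|).$$
Finally, apply Lemma 7 with $\pi=b$ and $V=(\chi,R_+,R_-)$, for each member and each $j$. Let $\psi$ collect the functions $V\circ x_i$, and enlarge $Y$. Every vector is a lift plus a multiple of $\partial_r$, so the bound on $d\chi$ follows. ∎

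Until the end of the proof of Theorem 12, $f$ and its strata are tame, $\mathcal D$ lies in the closed unit ball, $|f|<1$, and $u$ is a gradient curve on a compact interval.

**Definition 9.** A *chart* on an open tame subset of $\mathbb R^n$ consists of tame $C^1$ maps $\beta,z,\omega$, a tame scale $\rho(\beta)>0$, and a tame inner product $g(\beta)$ on the target of $\beta$. We require that $z,\omega,g,g^{-1}$ be bounded and that, for all vectors $v,v'$,
$$\big|\langle v,v'\rangle-g(d\beta\,v,d\beta\,v')-\rho^2\langle dz\,v,dz\,v'\rangle\big|\le C\rho\,|d\omega\,v|\,|v'|.\tag{1}$$

Suppose we are given a thin set $Z$, a list $\mathcal A$ and a bounded list $\chi$, all in the variable $\beta$. A point is *$\eta$-regular* if
$$\beta\notin Z,\qquad\rho|\nabla a|\le C_*|a|\ \ (a\in\mathcal A),\qquad\rho|\nabla\chi|\le\eta,\qquad\rho\|d\omega\|\le\eta.$$
The quantity $C_*=K^{O(1)}$ may be prescribed after $Z,\mathcal A,\chi$ are chosen. The constants in the next lemma depend on it.

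**Lemma 10.** *For every chart one can choose $Z,\mathcal A,\chi$ so that the following inequalities hold at almost every time when $u$ is $\eta$-regular, provided $\eta\le1/C$.*

*(a) There is a bounded list $W_i(\beta,c)$, continuous for $\beta\notin Z$ and nondecreasing in $c$, with*
$$\sum_i\tfrac{d}{dt}W_i(\beta,f)\le-|\dot z|/C+C|\dot\chi|.$$
*In particular, $\int|\dot z|\le C+C\int|\dot\chi|$ on every interval of regular times.*

*(b) There is a list of walls $-1=c_1(\beta)<\dots<c_m(\beta)=1$, with $m$ locally constant off $Z$, such that*
$$\min_i\kappa|f-c_i|/\rho^2\le C(|\dot z|+|\dot\chi|).$$

*Given also a list of pairs $G(\beta)$, $H(\beta)>0$, one can enlarge $Z,\mathcal A,\chi$ so that the following hold for each pair.*

*(c) We have $|\dot\beta+\kappa g^{-1}\nabla G|\le C\rho\,(|\dot z|+|\dot\chi|+\kappa|f-G|/\rho^2)$.*

*(d) Let $T$ be $(f-G)/H$ truncated to $[0,1]$. There is $\Delta\in\mathcal A$ such that*
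$$\begin{aligned}\dot T&\le C|\dot\chi|&&\text{where }\Delta\ge0,\\ \kappa H/\rho^2&\le2|\dot\chi|+C\eta\,(|\dot z|+\kappa|f-G|/\rho^2)&&\text{where }\Delta<0.\end{aligned}$$

*Proof.* We enlarge $Z,\mathcal A,\chi$ in $O(1)$ rounds, which preserves the conclusions already obtained. We may assume $\kappa>0$.

*Basic inequalities.* Call $v$ a *good lift* if it is tangent to the stratum of $u(t)$, satisfies $d\beta\,v=\dot\beta$, and has $|dz\,v|+|d\omega\,v|\le C|\dot\chi|$. Lemma 7 gives a list $\chi$ for which good lifts exist.

At a regular point, (1) gives $|v'|\le C(|d\beta\,v'|+\rho|dz\,v'|)$ for all $v'$. For a good lift $v$ we have $d\beta(\dot u-v)=0$. Hence
$$|\dot u-v|\le C\rho(|\dot z|+|\dot\chi|),\qquad|\dot\omega|\le C|\dot\chi|+C\eta|\dot z|.$$
On the stratum, $\langle\dot u,\cdot\rangle=-\kappa\,df$. So for every good lift $v$ and every tangent vector $v'$, (1) yields
$$\kappa\rho^{-2}df(\dot u-v)\le-\tfrac12|\dot z|^2+C|\dot\chi|^2,\tag{2}$$
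$$|\kappa\,df(v')+g(\dot\beta,d\beta\,v')|\le C\rho(|\dot z|+|\dot\chi|)(|d\beta\,v'|+\rho|dz\,v'|).\tag{3}$$

*Part (c).* Apply Lemma 7 with $\pi=\beta$, taking $V=(z,\log|f-G|)$ where $f\ne G$, and $V=z$ where $f=G$. Add the values of $z$ and $f-G$ along the sections to $\mathcal A$. Each unit vector $\xi$ then has a lift $v'$ with
$$|dz\,v'|\le C/\rho,\qquad|df(v')-\nabla G\cdot\xi|\le C|f-G|/\rho.$$
Now (3) gives (c).

Put $\mu_G=|D\chi\,g^{-1}\nabla G|$. Applying $D\chi$ to (c) gives
$$\big||\dot\chi|-\kappa\mu_G\big|\le C\eta(|\dot z|+|\dot\chi|+\kappa|f-G|/\rho^2).\tag{4}$$
This holds for each of the successive lists $\chi$, with its own $\mu_G$.

*Part (d).* Put $\Lambda=\kappa H/\rho^2$. On $\{0<T<1\}$, Lemma 7 with $V=(z,\omega,T)$ gives a good lift with $|dT\,v|\le C|\dot\chi|$. By (2),
$$\Lambda(\dot T-C|\dot\chi|)\le-\tfrac12|\dot z|^2+C|\dot\chi|^2.$$
Using the current list $\chi$, set $\Delta=H/\rho^2-\mu_G$. Where $\Delta<0$, the claim follows from (4).

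Suppose $\Delta\ge0$. If the right side above is nonpositive, then $\dot T\le C|\dot\chi|$. Otherwise $|\dot z|\le C|\dot\chi|$, and (4) gives $|\dot\chi|\le4\Lambda$, so again $\dot T\le C|\dot\chi|$. Where $T\in\{0,1\}$, we have $\dot T=0$ almost everywhere.

*Part (b).* Apply Lemma 7 with $\pi=(\beta,f)$ and $V=(z,\omega)$. It gives a thin set and $O(1)$ bounded functions $\chi^*_j(\beta,c)$. Take a cylindrical decomposition compatible with that thin set. Arrange that on each open cell, with suitable signs,
$$S=c+\sum_j\pm\chi_j^*$$
is smooth, $\partial_cS=1+\sum_j|\partial_c\chi_j^*|$, and $\partial_cS$ is monotone in $c$. Let the $c_i$ be the walls of this decomposition in $[-1,1]$.

We need one observation. Let $Q(\beta,c)$ be bounded, tame and smooth on a cell, with $|\partial_cQ|\le\partial_cS$. After enlarging $\chi$ and $Z$, the derivative of $Q$ along a level set of $S$, in base direction $\xi$, is at most $C|D\chi\,\xi|$ in absolute value. To see this, lift $\xi$ by Lemma 7 with $V=(Q,S)$, and subtract the multiple of $\partial_c$ that cancels $dS$.

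Apply this to the $\chi_j^*$. When $f$ lies strictly between walls, we obtain a good lift $v$ with $dS\,v=0$. We also have a tangent vector $v'$ with $d\beta\,v'=0$, $dS\,v'=1$ and $|dz\,v'|\le C$. With $\nu=\kappa/(\rho^2\partial_cS)$, inequalities (2) and (3) become
$$\nu\dot S\le-\tfrac12|\dot z|^2+C|\dot\chi|^2,\qquad\nu\le C(|\dot z|+|\dot\chi|).\tag{5}$$
Since $S$ is bounded and $\partial_cS$ is monotone, $\partial_cS\cdot\min_i|c-c_i|\le C$. This proves (b).

*Part (a).* Let $\mu(\beta,c)=\mu_{c_i}$, where $c_i$ is the wall nearest to $c$ and $\chi$ is the list in (5). By (b) and (4),
$$\big||\dot\chi|-\kappa\mu\big|\le C\eta(|\dot z|+|\dot\chi|).$$
Put $h=\nu/\max(\nu,\kappa\mu)$. The denominator is at most $C(|\dot z|+|\dot\chi|)$. If $|\dot z|\ge C|\dot\chi|$ for a sufficiently large $C$, then (5) gives $h\dot S\le-|\dot z|/C$. Otherwise $\kappa\mu\ge|\dot\chi|/2$, and (5) gives $h\dot S\le C|\dot\chi|$. In both cases,
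$$h\dot S\le-|\dot z|/C+C|\dot\chi|.$$

For $c_i\le c\le c_{i+1}$ define
$$W_i(\beta,c)=\int_{c_i}^c\min\Big(\partial_cS,\frac1{\rho^2\mu}\Big)\,dc',$$
and extend $W_i$ constantly in $c$ on both sides. The minimum switches at most once on each half of the cell. So $W_i$ is a sum of at most four tame terms, and is tame and bounded.

For $\beta$ off a thin set, $W_i$ is jointly continuous except possibly at finitely many $c$. Since it is continuous and monotone in $c$, it is jointly continuous there too.

Where $W_i$ is smooth and $c_i<f<c_{i+1}$, we have $\dot W_i=h\dot S+dW_i(v)$. By the observation, the last term is at most $C|\dot\chi|$ after enlarging $\chi$ once more, without redefining $\mu$. The other $W_j$ are bounded functions of $\beta$ there, and we add them to $\chi$.

The remaining levels lie on $C$ tame graphs over $\beta$. On such a graph all the $W_j$ are functions of $\beta$, which we add to $\chi$. A good lift tangent to the preimage of the graph has $df(\dot u-v)=0$, so (2) gives $|\dot z|\le C|\dot\chi|$. Thus (a) holds there as well. ∎

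We use two kinds of chart near a graph. Let $\Gamma(b)=(b,\Gamma_0(b))$ be tame on an open set $\Omega\subset\mathbb R^k$, with $D\Gamma$ bounded. Let $Y\supset\partial\Omega$ control $D\Gamma$, and write $\ell=\ell_Y$ and $g_b=D\Gamma(b)^TD\Gamma(b)$. Denote the first $k$ coordinates of $x$ by $\bar x$.

Suppose $\bar x\in\Omega$ and $|x-\Gamma(\bar x)|<\ell(\bar x)/C$. Since $|D^2\Gamma|\le C/\ell$, the point $x$ has a unique nearest point $\Gamma(b)$ on the graph, and $b(x)$ has bounded derivative. Put
$$y=x-\Gamma(b),\qquad r=|y|,\qquad e=y/r.$$

**Lemma 11.** *(a) Where $r>0$, there is a polar chart with $\beta=(b,r)$, $z=e$, $\rho=r$, $g=g_b\oplus1$ and $\omega=D\Gamma(b)$.*

*(b) Let $\sigma(b)>0$ be tame, and let $Y$ control $\sigma$ and $\nabla\sigma$. For $r<\ell/C$, the equation*
$$D\Gamma(p)^T(\Gamma(b)-\Gamma(p))+\tfrac12\big(|\Gamma(b)-\Gamma(p)|^2+r^2\big)\nabla\log\sigma(p)=0$$
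*has a unique solution $p$ near $b$. It satisfies $|p-b|\le Cr^2/\ell$ and $\|dp-db\|\le Cr/\ell$, so $(p,r)$ can replace $(b,r)$ as coordinates.*

*Put $\zeta=(\Gamma(b)-\Gamma(p))/\sigma(p)$. Where $r<4\sigma<\ell/C$, there is a core chart with*
$$\beta=p,\quad z=(\zeta,y/\sigma(p)),\quad\rho=\sigma(p),\quad g=g_p,\quad\omega=(D\Gamma(b),D\Gamma(p),\nabla\sigma(p)).$$

*(c) In the core chart, put $\tau=r/\sigma(p)$, and let $\partial_\tau$ be taken at fixed $p$. Then*
$$\big|(g_b\oplus1)\big((\dot b,\dot r),\partial_\tau\big)-\sigma(p)^2\dot\tau\big|\le C\sigma^2(r/\ell)|\dot z|.$$

Note that $p$ is unchanged when $\sigma$ is multiplied by a constant.

*Proof.* Differentiating $D\Gamma^Ty=0$ gives
$$|dx|^2=g_b(db,db)+|dy|^2-2\langle D^2\Gamma(db,db),y\rangle.\tag{6}$$
Also $|dy|^2=dr^2+r^2|de|^2$. Polarization proves (a).

For (b), the left side of the equation has size at most $Cr^2/\ell$ at $p=b$. Its derivatives in $p,b,r$ are $-g_b,g_b,0$, up to errors $C(r+|p-b|)/\ell$. The contraction principle and implicit differentiation give the claims about $p$.

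Write $\hat\Gamma=(\Gamma,0)$, so that $(\Gamma(b),y)=\hat\Gamma(p)+\sigma(p)z$. The equation for $p$ says that
$$D\hat\Gamma^Tz+\tfrac12|z|^2\nabla\sigma=0.$$
This implies $|D\hat\Gamma\,dp+z\,d\sigma|^2=g_p(dp,dp)$. Differentiating it gives $\langle D\hat\Gamma\,dp+z\,d\sigma,dz\rangle=-Q(dp,dp)$, where
$$Q=\langle D^2\Gamma(p),\zeta\rangle+\tfrac12|z|^2D^2\sigma(p).$$
Hence
$$g_b(db,db)+|dy|^2=g_p(dp,dp)+\sigma^2|dz|^2-2\sigma Q(dp,dp).\tag{7}$$
The matrix $Q$ is symmetric and $|Q\,dp|\le C|d\omega|$. Polarizing (6) and (7) gives (1).

For (c), identity (7) also holds with $y$ replaced by $r$ and $z$ by $(\zeta,\tau)$. Polarize it, and use $dp(\partial_\tau)=0$ and $|d\zeta(\partial_\tau)|\le Cr/\ell$. ∎

We now come to the main estimate.

**Theorem 12.** *Let $X\subset\mathbb R^n$ be closed and tame, with $\dim X\le k<n$. Let $\varphi$ be a bounded tame function on a set $E$ disjoint from $X$. Suppose $E$ is partitioned into $C$ tame manifolds on which $|\nabla\varphi|\le C/\ell_X$. Then $\int_{u\in E}|\dot\varphi|\le C$.*

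*Proof.* We induct on $k$. For $X=\emptyset$, apply Lemma 10(a) to the chart with constant $\beta$, $z=x$, $\rho=1$ and $\omega=0$.

Let $k\ge0$. We use an integer $L\ge C$, to be chosen last, and write $C_L=(KL)^{O(1)}$. Quantities denoted $C$ are independent of $L$. It suffices to treat $E\cap\{\ell_X>\varepsilon\}$, with a bound independent of $\varepsilon\in(0,1)$.

*Reduction to a tube.* Up to a set of smaller dimension, $X$ is a union of $C$ graphs $\Gamma(\Omega)$ of bounded slope over coordinate $k$-planes. Split $E$ according to the nearest piece. Induction handles the lower-dimensional piece and the points with $\ell_X=1$. We may therefore assume that $\ell_X=\operatorname{dist}(\cdot,\Gamma(\Omega))$ on $E$, for a single graph.

For thin $Y'\supset\partial\Omega$, the set
$$\hat Y'=\overline{\Gamma(\Omega)}\setminus\Gamma(\Omega\setminus Y')$$
is closed and has dimension less than $k$. Following a segment to $Y'$ shows that $\ell_{\hat Y'}(\Gamma(b))\le C\ell_{Y'}(b)$. The inductive hypothesis therefore gives the following, for data of size and complexity at most $C_L$.

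> **(I)** If $|\nabla\phi|\le C_L/(r+\ell_{Y'}(b))$ on a set where the denominator is positive, then $\int|\dot\phi|\le C_L$ over the times spent in that set.

Apply Lemma 10 to the polar chart. Use (c) for all its walls $c_i$, and (d) for the pairs $(c_i,H_i)$, where $H_i=c_{i+1}-c_i$. Add all $H_i$ and $H_i-H_j$ to $\mathcal A$.

On $E$ we have $|\nabla\varphi|\le C/r$, and vectors with $db=dr=0$ have length $r|de|$. So Lemma 7, with $\pi=(b,r)$ and $V=(e,\varphi)$, lets us enlarge $\chi$ and $Z$ to get
$$|\dot\varphi|\le C(|\dot e|+|\dot\chi|)\qquad\text{when }(b,r)\notin Z.\tag{8}$$
Apply Lemma 8 to these data. Include the earlier exceptional set in its $Y$, and write $\ell=\ell_Y$.

Define
$$q=\min\big(3,\;L\max(|x-\Gamma(\bar x)|,\varepsilon)/\ell(\bar x)\big)$$
for $\bar x\in\Omega\setminus Y$, and $q=3$ elsewhere. This function is continuous.

For $x\in E$, choose $b_0$ with $|x-\Gamma(b_0)|\le2\ell_X(x)$. If $\ell(b_0)\ge C_L\ell_X(x)$ for a large enough $C_L$, then $q\le1$. So $q>1$ implies $\ell_{\hat Y}\le C_L\ell_X$, and induction handles those points. Induction also gives $\int_{1<q<2}|\dot q|\le C_L$. By cutting, we may restrict to one time interval on which $q\le2$. On it, $r\le C\ell/L$, and $b$ stays in one component of $\Omega\setminus Y$.

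Let $\mathcal G$ be the set of times when $2^L\rho_{j+1}\le r\le2^{-L}\rho_j$ for some $j$. By Lemma 8, $u$ is $(C/L)$-regular for the polar chart at these times. Put
$$B=\int_{\mathcal G}(|\dot R_+|+|\dot R_-|).$$
This is finite, since the time interval is compact and $r\ge\varepsilon$ on $\mathcal G$. Lemma 8 and (I) give $\int_{\mathcal G}|\dot\chi|\le C_L(1+B)$.

**Lemma 13 (Returns).** *For every $j$ and every integer $l$, the radius $\rho_*=\max(2^l\rho_j,\varepsilon)$ satisfies*
$$\int_{r\le\rho_*}\Big|\frac d{dt}\frac y{\rho_*}\Big|\le C_L(1+B).$$

*Proof.* **Step 1: preparation.** Call $\rho_0,\dots,\rho_J,\rho_*$ the *basic radii*. Call their multiples by $2^i$, for $|i|\le2L$, the *listed radii*. Each listed radius has complexity at most $C$.

For each listed $\sigma$, apply Lemma 10 to its core chart. As pairs $(G,H)$, use the values of the polar functions $(c_i,H_i)$ at the point with coordinates $p$ and $\tau=1$, where these exist. Denote the resulting bounded list by $\chi_\sigma$.

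Define $T_{\sigma,i}$ as the truncation of $(f-c_i)/H_i$ to $[0,1]$. Here $c_i$ and $H_i$ are evaluated at the point with coordinates $(p,\max(\tau,1))$. Thus $T_{\sigma,i}$ is the function of Lemma 10(d) for the polar chart when $\tau\ge1$, and for the core chart when $\tau\le1$.

Call the $T_{\sigma,i}$, and the functions $W_i$ of all the core charts, the *level functions*. There are at most $C_L$ of them. On the hypersurface $r=\rho_*(b)$, each is a bounded tame function of $(b,f)$, nondecreasing in $f$. Set it to zero for those $b$ where it is undefined. For each level function $T$, and each multiple $v$ of $1/L$ in $[-C,C]$, form the set
$$U_{T,v}(b)=\{c\in(-1,1):T(b,c)>v\}.$$
For fixed $b$, these sets are totally ordered by inclusion.

Choose a closed $Y_1\supset Y$, with empty interior and complexity at most $C_L$. It should contain the thin sets of the core charts, and control their lists, the listed radii and their gradients. We also require the following to be constant on each component of its complement:

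- the order of the listed radii and their doubles;
- the inclusions among the sets $U_{T,v}$;
- for each listed $\sigma$ and each $i$, whether $\partial_\tau c_i$ is defined and nonnegative for all $1\le\tau\le3/2$ over the given base point, and likewise for nonpositive.

Write $\ell_1=\ell_{Y_1}$. Since $Y_1$ is a union of thin sets, each estimate from Lemma 6(b) keeps its constant $C$.

Where $r\le\rho_*$, the map $y/\rho_*$ has derivative at most $C/\rho_*$. So (I) handles the times when $\rho_*\ge\ell_1/L$, while times with $r=0$ contribute nothing. By (I) and cutting, the remaining times are covered by $C_L$ intervals on which
$$\max(r,\rho_*)\le2\ell_1/L.$$
On each of these, $b$ and all the nearby points $p$ stay in one component of the complement of $Y_1$.

On these intervals define
$$m=|\dot\chi|\,\mathbf 1_{\mathcal G}+\sum_\sigma\Big(|\dot\chi_\sigma|+\Big|\frac d{dt}\min(1,\sigma/\ell_1)\Big|\Big),$$
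where $\dot\chi_\sigma$ is counted only inside its chart. By (I), $\int m\le C_L(1+B)$. Subdivide into $C_L(1+B)$ *epochs*, each with $\int m\le1/L$.

Suppose $r$ reaches a listed radius $\sigma$ during an epoch, or $\sigma=\rho_*$. Then $\sigma\le3\ell_1/L$ throughout that epoch. Hence $u$ is $(C/L)$-regular for this core chart whenever $r<4\sigma$.

**Step 2: every return lowers a level function.** Let $s<s'$ be times in one epoch at which $r=\rho_*$, and suppose $r$ reaches $2\rho_*$ between them. We claim that some level function is smaller at $s'$ than at $s$ by at least $1/C$.

Let $\bar\sigma\ge2\rho_*$ be the largest listed radius reached on $[s,s']$. If $r<2\bar\sigma$ throughout, use the core chart of $\bar\sigma$. Its coordinate $z$ travels a distance at least $1/4$. By Lemma 10(a), the sum of its $W_i$ falls by at least $1/C$, and so one of them does.

Otherwise $r$ reaches $2\bar\sigma$, and no listed radius lies in $(\bar\sigma,2\bar\sigma]$. Then $\bar\sigma=2^{2L}\rho$ for a basic radius $\rho$. For any basic $\rho'>\rho$, all listed multiples of $\rho'$ exceed $\bar\sigma$, so $r<2^{-2L}\rho'$ throughout $[s,s']$. It follows that $\rho_*\le\rho$. It also follows that all times in $[s,s']$ with $r\ge2^L\rho$ belong to $\mathcal G$, with the same index $j$.

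Take a component of these times on which $r$ reaches $\bar\sigma$. Lemma 10(a) for the polar chart gives $\int|\dot e|\le C$ on it.

For each $\sigma=2^i\rho$ with $L<i<2L$, consider the band $1\le\tau\le1+\alpha$. Lemma 8 gives $|\partial_\tau H_j|\le CH_j$ there. Choose $\alpha=1/C\le1/2$ so that every $H_j$ varies by a factor of at most $2$ across the band, at fixed $p$. These bands are disjoint, and the curve passes through each of them outward and then inward.

Along a fiber $p=\text{const}$, the radial derivatives of the walls change sign at most $C$ times. By the choice of $Y_1$, we can therefore select one band with two properties:

- each $\partial_\tau c_i$ is nonnegative throughout the band, or nonpositive throughout it;
- $\int|\dot e|\le C/L$ on one outward and one inward passage.

Fix its radius $\sigma$, let $z$ be its core coordinate, and put
$$\mathcal E=|\dot e|+m+|\dot z|/L.$$
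Lemma 10(a) gives $\int|\dot z|\le C$ on each of the two passages. So $\int\mathcal E\le C/L$ on each.

Call an index $i$ *closed* if $\Delta\ge0$ in Lemma 10(d), both for the polar chart in this gap and for this core chart. These signs are constant on the regions in question. For closed $i$, the function $T_{\sigma,i}$ is continuous on $[s,s']$ and satisfies $\dot T_{\sigma,i}\le Cm$.

Suppose, for a contradiction, that no closed $T_{\sigma,i}$ falls by $1/4$ from $s$ to $s'$. Then each has oscillation less than $1/2$. So each stays above $1/4$, or stays below $3/4$.

Let $i_0-1$ be the largest closed index that stays above $1/4$, with $i_0=1$ if there is none. Let $i_1$ be the first closed index at least $i_0$, or the index of the last wall if there is none. No index in $[i_0,i_1)$ is closed. On the passages,
$$\min_{i_0\le i\le i_1}|f-c_i|\le3\min_i|f-c_i|.$$
Apply Lemma 10(b) and (c) in the polar chart, followed by Lemma 11(c). At almost every time of either passage, some $i\in[i_0,i_1]$ satisfies
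$$\kappa|f-c_i|/r^2\le C\mathcal E,\qquad|\dot\tau+\kappa\sigma(p)^{-2}\partial_\tau c_i|\le C\mathcal E.\tag{9}$$

If all the $\partial_\tau c_i$ with $i_0\le i\le i_1$ are nonnegative, the outward passage gives $\alpha\le C/L$. This is false for $L$ large. If all are nonpositive, the inward passage gives the same contradiction. So both signs occur, and $i_0<i_1$.

Let $H_j$ be the largest of $H_{i_0},\dots,H_{i_1-1}$. One index $j$ works throughout the gap, since the differences belong to $\mathcal A$. Consecutive derivatives $\partial_\tau c_i$ differ by at most $CH_j$, and both signs occur. Hence $|\partial_\tau c_i|\le CH_j$ throughout the band, for $i_0\le i\le i_1$. With $\Lambda=\kappa H_j/r^2$, inequality (9) gives
$$|\dot\tau|+\kappa|f-c_j|/r^2\le C(\mathcal E+\Lambda).$$

Replacing $c_j$ by its value at $\tau=1$ changes it by at most $CH_j$. The same replacement changes $H_j$ by a factor of at most $2$. Since $j$ is not closed, the second alternative of Lemma 10(d) holds in one of the two charts. In either case it gives
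$$\Lambda\le C\mathcal E+(C/L)\Lambda.$$
Thus $\Lambda\le C\mathcal E$, and so $|\dot\tau|\le C\mathcal E$. Again $\alpha\le C/L$, a contradiction. This proves the claim.

**Step 3: counting returns.** At a time $s$ with $r=\rho_*$, let $P(s)$ be the set of pairs $(T,v)$ with $f\in U_{T,v}(b)$. During an epoch the inclusion order of the sets $U_{T,v}$ is fixed. So any two sets $P(s)$ and $P(s')$ are nested.

For $s,s'$ as in Step 2, some level function falls by more than $1/L$. Hence $P(s')$ is a proper subset of $P(s)$. An epoch therefore contains at most $C_L$ successive returns.

The times under consideration with $r\le\rho_*$ are thus covered by $C_L(1+B)$ intervals on which $r\le2\rho_*$. Apply Lemma 10(a) to the core chart of $\rho_*$ on each. This bounds the total length of $y/\rho_*(p)$ by $C_L(1+B)$. Finally, $\rho_*(p)/\rho_*(b)$ is bounded and has gradient at most $C/\ell_1$, so (I) applies to it. The lemma follows. ∎

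*End of the proof of Theorem 12.* At times in $\mathcal G$ with $2^{-l-1}\rho_j\le r\le2^{-l}\rho_j$, we have
$$|\dot R_+|\le C2^{-\gamma l}\Big|\frac d{dt}\frac y{2^{-l}\rho_j}\Big|.$$
The analogous bound holds for $R_-$ when $2^{l-1}\rho_{j+1}\le r\le2^l\rho_{j+1}$. Summing Lemma 13 over $j$ and $l\ge L$ gives
$$B\le C_L2^{-\gamma L}(1+B).$$
Here $C_L$ is polynomial in $KL$, and $\gamma=1/C$. We can therefore fix $L=K^{O(1)}$ so that $C_L2^{-\gamma L}\le1/2$ and all earlier requirements on $L$ hold. Then $B\le1$, and every $C_L$ is $K^{O(1)}$.

Consider the times with $2^{L+1}\rho_{j+1}\le r\le2^{-L-1}\rho_j$ for some $j$. By Lemma 13 and cutting, they are covered by $C_L$ intervals contained in $\mathcal G$. Lemma 10(a) and (8) bound their contribution to $\int|\dot\varphi|$ by $C_L$.

At every other time with $u\in E$, we have $\rho/2\le r\le\rho$ for one of the $C_L$ radii $\rho=2^l\rho_j$ with $|l|\le L+1$. Apply Lemma 7 on this part of $E$, with $\pi=b$ and $V=(y/\rho,\varphi)$. As in (8), we obtain
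$$|\dot\varphi|\le C\Big(\Big|\frac d{dt}\frac y\rho\Big|+|\dot\psi'|\Big)$$
for a bounded list $\psi'(b)$, off a thin set $Y'\supset Y$ that controls $\psi'$. Where $r\le\ell_{Y'}$, use Lemma 13 and apply (I) to $\psi'$. Where $r>\ell_{Y'}$, apply (I) to $\varphi$ itself. This completes the induction. ∎

**Proof of Theorem 5.** It suffices to prove the bound on compact time intervals. Inverse stereographic projection into the unit sphere of $\mathbb R^{n+1}$ is conformal, so it changes only $\kappa$. The same is true of replacing $f$ by $f/\sqrt{1+f^2}$. We may therefore work in the setting of Theorem 12.

First let $A$ be closed, and assume that $u$ meets it. Apply Theorem 12 with $X=\partial A$ and $\varphi=\ell_A/\varepsilon$ on $\{0<\ell_A<\varepsilon\}$. Its gradient is at most $1/\varepsilon\le1/\ell_X$. So $\int|\dot\varphi|\le C$, independently of $\varepsilon$.

Given finitely many components of $\{t:u(t)\notin A\}$, each contributes at least $1$ to this integral when $\varepsilon$ is small. Hence there are at most $C$ such components, and $u^{-1}(A)$ has at most $C+1$.

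For general $A$, write $A=\bar A\setminus(\bar A\setminus A)$, where $\bar A\setminus A$ has smaller dimension. Iterating expresses $A$ as a Boolean combination of $O(1)$ closed tame sets, and the bound follows. ∎

**Proof of Theorem 2.** Here $O(1)$ depends on the architecture. For a fixed sample and activation pattern, each pre-activation is a polynomial of degree $O(1)$ in $\theta$. The same holds for the output and the argument of the hinge. The signs of these $O(M)$ polynomials cut parameter space into $M^{O(1)}$ sets. On each set, $\mathcal L$ is a polynomial of degree $O(1)$. Hence $\mathcal L$ has complexity $M^{O(1)}$.

Each combinatorial type is defined by a first-order condition on $\theta$. By Hardt's theorem [16, Chapter 5], parameter space also has a finite semialgebraic partition on which the homeomorphism type of $(\mathbb R^{n_0},F_\theta^{-1}(0))$ is constant. These two partitions depend only on the architecture.

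Refine all three partitions into $M^{O(1)}$ analytic strata $\Sigma$ of complexity $M^{O(1)}$. By descending induction on dimension, arrange that each coordinate of $\nabla(\mathcal L|_\Sigma)$ has constant sign on $\Sigma$.

If the argument of a ReLU vanishes on some sample at a point of $\Sigma$, it vanishes on all of $\Sigma$. Its derivative along $\Sigma$ is then zero, so the slope assigned to that ReLU has no effect on tangential derivatives. By induction through the layers, every element of $\partial\mathcal L$ projects to $\nabla(\mathcal L|_\Sigma)$. A training path is tangent to its stratum almost everywhere. It is therefore a gradient curve with $\kappa=1$.

Apply Theorem 5 to each stratum. Time splits into $M^{O(1)}$ intervals, each spent in one stratum. This proves (1) and (2). On each interval the path solves the analytic equation $\dot\theta=-\nabla(\mathcal L|_\Sigma)$, whose coordinates have constant signs. This proves (3). ∎

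**Proof of Theorem 3.** Fix $m$ and let $q>0$ be small. Implied constants may depend on $m$. Put $q_1=q$, and $q_i=2(-1)^{i-1}q$ for $2\le i\le m$. Take the sample $(0,0)$ with label $q^{-2}$, and the samples $(-i-1,\pm1)$ with labels $\pm q_iq^{-2}$.

Initialize the second and third units as $\operatorname{ReLU}(x_1-1)$ and $\operatorname{ReLU}(x_2-q^{-2})$. They are strictly inactive on all samples, so they never move. Their lines meet at $x^*=(1,q^{-2})$. Write the rest of the network as $a\operatorname{ReLU}(w\cdot x+b)+c$, and start from $a=b=1$, $c=0$, $w=(1,-q)$.

Measure time in units of $q^2$. While $(a,w,b,c)$ stays in a fixed box with $b>0$, every training path satisfies
$$\dot a=b+O(q),\qquad\dot b=a+O(q),\qquad\dot c=1+O(q),\qquad\dot w=O(q).$$
So, until $b$ reaches $m+2$, both $a$ and $b$ equal $e^t+O(q)$, and $w=(1,0)+O(q)$.

The $i$th pair of samples becomes active within a window $b=i+1+O(q)$. Before the first window, $dw_2/db=O(q^2)$. After the $i$th window and before the next,
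$$\frac{dw_2}{db}=2(q_1+\dots+q_i)+O(q^2)=2(-1)^{i-1}q+O(q^2).$$
The windows themselves change $w_2$ by $O(q^2)$. Thus $w_2=(-1)^{i-1}q+O(q^2)$ when $b=i+2$, for $0\le i\le m$.

At these $m+1$ times, the sign of the first pre-activation at $x^*$ alternates. Since $x^*$ is the only input where the other two pre-activations both vanish, the set of sign sequences changes at least $m$ times. ∎
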